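\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[top=2cm,bottom=2cm,left=2.8cm,right=2.8cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\SED}{\Phi^{k\text{-}\mathrm{SED}}}
\newcommand{\Sh}{\Phi^{\mathrm{Sh}}}
\newcommand{\ED}{\Phi^{\mathrm{ED}}}

\begin{document}
\title{Counting Veto Players: A Short Proof of the Characterization of the $k$-SED Value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$-SED value of Choudhury, Borkotokey, Kumar and Sarangi connects the Shapley value with the Equal Division rule. Their main theorem says that, on the class of all transferable utility games with a fixed finite player set, it is the only value satisfying efficiency, symmetry, linearity and the $k$-nullifying null player property. We prove this for every $k$ by considering a counterexample with as many veto players as possible. Uniqueness takes one subtraction and needs no basis of the space of games. The same argument gives their characterizations by strategic equivalence and by monotonicity, and a companion argument gives the one by fairness. Two statements of the original preprint, a dividend formula and the monotonicity axiom, need corrections. We give counterexamples to the printed versions and work with the corrected ones.
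\end{abstract}

\section{Introduction}\label{sec:1}
A value for cooperative games with transferable utility (TU games) tells the players how to divide what they earn together. The Shapley value \cite{shapley} pays for marginal contributions, whereas the Equal Division rule ignores them. Choudhury, Borkotokey, Kumar and Sarangi \cite{cbks} join the two by a threshold $k$. The players arrive in random order, the first $k$ split their joint worth equally, and each later player receives what she adds. The expected payoff is the $k$-SED value. The main theorem of \cite{cbks} characterizes this value by efficiency, symmetry, linearity and the $k$-nullifying null player property, and gives two further formulas for it. For $k=1$ this is Shapley's characterization. When $k$ is the number of players, it is van den Brink's characterization of Equal Division \cite{brink2007}.

The proof in \cite{cbks} follows Shapley: it builds a basis of the space of games adapted to $k$, determines the value on that basis, and extends by linearity. Three more characterizations in \cite{cbks}, modelled on those of Chun \cite{chun}, Young \cite{young} and van den Brink \cite{brink2001}, do not assume linearity. They call for separate inductions on the number of nonzero coefficients of a game, and the last also calls for an auxiliary graph.

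In this paper we count players instead of coefficients. A veto player is one without whom every coalition is worth zero. One subtraction turns any given player into a veto player, leaves her payoff unchanged, and preserves all existing veto players. Since veto players are symmetric, uniqueness follows at once (Lemma~\ref{lem:veto}). The argument does not need linearity, so it serves for the main theorem and for two of the other three characterizations. For the remaining one we count $k$-nullifying null players. No result from the literature is used in the proofs. The plan of enlarging a set of symmetric players one at a time is Pint\'er's \cite{pinter}, and the closing appeal to symmetry and efficiency is Young's \cite{young}. Our contribution is to carry out this plan with veto players, for whom the construction takes one line.

All our references to \cite{cbks} are to the preprint of January 2022.\footnote{The same authors later published \cite{bcks}. We have not compared its text with the preprint, and our corrections concern the preprint only.} Two of its statements are false as printed. The dividend formula in the main theorem must be summed over coalitions of size at least $k$ (Remark~\ref{rem:dividend}), and the hypothesis of the monotonicity and marginality axioms must be amended (Remark~\ref{rem:mon}). The axioms of the main theorem and its domain are unchanged.

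Section~\ref{sec:2} fixes the notation and Section~\ref{sec:3} defines the value. Section~\ref{sec:4} contains the proofs, beginning with the main theorem. Section~\ref{sec:5} compares them with earlier proofs, and Section~\ref{sec:6} concludes.

\section{Preliminaries}\label{sec:2}
Fix $N=\{1,\dots,n\}$. The sizes of coalitions $S,T\subseteq N$ are written $s,t$, and we omit braces around single players. A game is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$, and $G(N)$ is the set of all games. A value is a map $\Phi:G(N)\to\mathbb R^n$. For $T\ne\emptyset$, the game $e_T$ has worth $1$ at $T$ and $0$ elsewhere.

Let $\Pi(N)$ be the set of permutations of $N$. We read $\pi(i)$ as the time at which $i$ arrives, so her predecessors form the set $P(\pi,i)=\{j:\pi(j)<\pi(i)\}$. The Shapley value and the Equal Division rule are
\[
\Sh_i(v)=\frac1{n!}\sum_{\pi\in\Pi(N)}\big[v(P(\pi,i)\cup i)-v(P(\pi,i))\big],
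\qquad \ED_i(v)=\frac{v(N)}n .
\]

\begin{definition}
Players $i,j$ are \emph{symmetric} in $v$ if $v(S\cup i)=v(S\cup j)$ for all $S\subseteq N\setminus\{i,j\}$.
\end{definition}
\begin{definition}
Player $i$ is a \emph{veto player} in $v$ if $v(S)=0$ for all $S\subseteq N\setminus i$.
\end{definition}
Two distinct veto players $i,j$ are always symmetric, since $v(S\cup i)=0=v(S\cup j)$ for $S\subseteq N\setminus\{i,j\}$.

The following standard axioms are understood to hold for all games $v,w$ and all players $i,j$.
\begin{enumerate}[\textbf{Axiom} 1.]
\item Efficiency (Eff): $\sum_{i\in N}\Phi_i(v)=v(N)$.
\item Symmetry (Sym): $\Phi_i(v)=\Phi_j(v)$ if $i,j$ are symmetric in $v$.
\item Linearity (Lin): $\Phi(\gamma v+\eta w)=\gamma\Phi(v)+\eta\Phi(w)$ for all $\gamma,\eta\in\mathbb R$.
\item Fairness (F): $\Phi_i(v+w)-\Phi_i(v)=\Phi_j(v+w)-\Phi_j(v)$ if $i,j$ are symmetric in $w$.
\item Differential marginality (DM): $\Phi_i(v)-\Phi_j(v)=\Phi_i(w)-\Phi_j(w)$ if $v(S\cup i)-v(S\cup j)=w(S\cup i)-w(S\cup j)$ for all $S\subseteq N\setminus\{i,j\}$.
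\end{enumerate}

\section{The $k$-SED value}\label{sec:3}
From now on $k\in\{1,\dots,n\}$ is arbitrary and fixed. Let $P^k(\pi)=\{j:\pi(j)\le k\}$ be the set of the first $k$ arrivals. The $k$-SED value \cite{cbks} is
\[
\SED_i(v)=\frac1{n!}\sum_{\pi\in\Pi(N)}C_i^\pi(v),\qquad
C_i^\pi(v)=\begin{cases}
v(P^k(\pi))/k & \text{if }\pi(i)\le k,\\[2pt]
v(P(\pi,i)\cup i)-v(P(\pi,i)) & \text{if }\pi(i)>k.
\end{cases}
\]
Put $b_s=0$ for $s<k$ and $b_s=1$ for $s\ge k$. The other two formulas for the value involve the games $v_{\ge k}$ and $v_{<k}$, given by $v_{\ge k}(S)=b_sv(S)$ and $v_{<k}=v-v_{\ge k}$, and the dividends
\begin{equation}\label{eq:lambda}
\lambda^k_S(v)=\sum_{T\subseteq S}(-1)^{s-t}\,v_{\ge k}(T)\qquad(s\ge k).
\end{equation}

\section{Characterization}\label{sec:4}
Theorems~\ref{thm:1}--\ref{thm:4} carry the same numbers as their counterparts in \cite{cbks}.

\subsection{The $k$-nullifying null player}
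\begin{definition}
Player $i$ is a \emph{$k$-nullifying null player} in $v$ if
\[
v(S\cup i)=b_s\,v(S)\qquad\text{for all }S\subseteq N\setminus i.
\]
\end{definition}
Thus a coalition that she joins drops to worth zero if it had fewer than $k$ members, and otherwise keeps its worth.

\medskip
\noindent\textbf{Axiom} 6. $k$-nullifying null player property ($k$-NNPP): $\Phi_i(v)=0$ if $i$ is a $k$-nullifying null player in $v$.
\medskip

Lin and $k$-NNPP clearly imply
\begin{equation}\label{eq:cse}
\Phi_i(v+w)=\Phi_i(v)\quad\text{whenever $i$ is a $k$-nullifying null player in $w$.}
\end{equation}

\begin{lemma}\label{lem:veto}
At most one value on $G(N)$ satisfies Eff, Sym and \eqref{eq:cse}.
\end{lemma}
\begin{proof}
Given a game $v$ and a player $i$, define the game $v^i$ by
\begin{equation}\label{eq:vi}
v^i(S)=0,\qquad v^i(S\cup i)=v(S\cup i)-b_s\,v(S)\qquad(S\subseteq N\setminus i).
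\end{equation}
Then $i$ is a veto player in $v^i$. So is every veto player $j\neq i$ of $v$, because $v(S\cup i)=v(S)=0$ when $j\notin S$. Moreover, $i$ is a $k$-nullifying null player in $v-v^i$, which has worth $v(S)$ at $S$ and $b_sv(S)$ at $S\cup i$.

Suppose that two different values satisfy the hypotheses, and let $\delta$ be their difference. Among the games with $\delta(v)\ne0$, choose one with the most veto players. If $i$ is not a veto player in $v$, then $v^i$ has more veto players than $v$, so \eqref{eq:cse} gives $\delta_i(v)=\delta_i(v^i)=0$. The remaining coordinates of $\delta(v)$ belong to veto players. They are equal by Sym and sum to zero by Eff. Hence $\delta(v)=0$, a contradiction.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:1}
For a value $\Phi$ on $G(N)$, the following are equivalent.
\begin{enumerate}[\rm(1)]
\item $\Phi$ satisfies Eff, Sym, Lin and $k$-NNPP.
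\item $\Phi_i(v)=\sum_{S\ni i,\ s\ge k}\lambda_S^k(v)/s$ for all $v$ and $i$.
\item $\Phi(v)=\ED(v_{<k})+\Sh(v_{\ge k})$ for all $v$.
\item $\Phi=\SED$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:veto}, at most one value satisfies (1). It therefore suffices to check that each of the formulas (2), (3) and (4) satisfies the four axioms. The first term in (3) can be ignored, since $v_{<k}(N)=0$.

\emph{Lin and Sym.} Each formula is linear in $v$ and commutes with relabelling the players. Exchanging two symmetric players does not change the game, so their payoffs agree.

\emph{Eff.} In (3) and (4), the contributions along each permutation telescope to $v(N)$. In (2), the payoffs sum to
\[
\sum_{S:\,s\ge k}\lambda^k_S(v)=\sum_{T:\,t\ge k}v(T)\sum_{S:\,T\subseteq S\subseteq N}(-1)^{s-t}=v(N),
\]
as the inner sum is $(1-1)^{n-t}=0$ for $T\ne N$.

\emph{$k$-NNPP.} Let $i$ be a $k$-nullifying null player in $v$. Then every $C_i^\pi(v)$ is zero, which settles (4). Also,
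\[
v_{\ge k}(T\cup i)=b_{t+1}b_t\,v(T)=v_{\ge k}(T)\qquad(T\subseteq N\setminus i).
\]
So all her marginal contributions in (3) vanish. For each $S\ni i$, the terms $T$ and $T\cup i$ of \eqref{eq:lambda} cancel in pairs, which settles (2).
\end{proof}

\begin{remark}\label{rem:dividend}
In \cite{cbks}, the sum in (2) runs over all $S\ni i$, with the convention $\lambda_S^k(v)=v(S)$ for $s<k$. For $k=1$ this is our formula. For $k\ge2$ it assigns $(1,0,\dots,0)$ to the game $e_{\{1\}}$, whose grand coalition has worth $0$, and so violates Eff. The terms with $s<k$ have to be omitted.
\end{remark}

\subsection{The coalitional $k$-strategic equivalence}
The second characterization takes the hypothesis of Lemma~\ref{lem:veto} as an axiom.

\medskip
\noindent\textbf{Axiom} 7. Coalitional $k$-strategic equivalence ($k$-CSE): $\Phi$ satisfies \eqref{eq:cse}.

\begin{theorem}\label{thm:2}
The $k$-SED value is the only value on $G(N)$ satisfying Eff, Sym and $k$-CSE.
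\end{theorem}
\begin{proof}
It satisfies these axioms by Theorem~\ref{thm:1}, and no other value does by Lemma~\ref{lem:veto}.
\end{proof}

\begin{remark}
The proof of this theorem in \cite{cbks} treats a player $i\notin S$ as a $k$-nullifying null player in $e_S$. This fails for $s\ge k$, since $e_S(S\cup i)=0\neq e_S(S)$. Lemma~\ref{lem:veto} closes that gap.
\end{remark}

\subsection{The $k$-partial monotonicity}
For $T\ni i$, the number $v^i(T)$ defined in \eqref{eq:vi} is the worth $v(T)$ if $t\le k$, and the marginal contribution $v(T)-v(T\setminus i)$ if $t>k$. The next two axioms compare these numbers across games.

\medskip
\noindent\textbf{Axiom} 8. $k$-partial monotonicity ($k$-PMon): $\Phi_i(v)\ge\Phi_i(w)$ if $v^i(T)\ge w^i(T)$ for all $T\ni i$.

\smallskip
\noindent\textbf{Axiom} 9. $k$-partial marginality ($k$-PM): $\Phi_i(v)=\Phi_i(w)$ if $v^i(T)=w^i(T)$ for all $T\ni i$.

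\begin{remark}\label{rem:mon}
These are amended forms of the axioms of \cite{cbks}. There, worths are compared only for $t<k$, and either the comparison of worths or that of marginal contributions is declared sufficient. Both points must be changed. Take $T\ni i$ with $t=k$, and compare $e_T$ with the zero game. They agree on all coalitions of size less than $k$, and in both of them $i$ adds nothing to any coalition of size at least $k$. Yet $\SED_i(e_T)>0=\SED_i(0)$, so the $k$-SED value violates the printed axioms.
\end{remark}

\begin{theorem}\label{thm:3}
With $k$-PMon and $k$-PM as in Axioms 8 and 9, the $k$-SED value is the only value on $G(N)$ satisfying Eff, Sym and $k$-PMon, and the only one satisfying Eff, Sym and $k$-PM.
\end{theorem}
\begin{proof}
The contribution $C_i^\pi(v)$ equals $v^i(P^k(\pi))/k$ if $\pi(i)\le k$, and $v^i(P(\pi,i)\cup i)$ otherwise. Hence $\SED$ satisfies $k$-PMon, which implies $k$-PM. In turn $k$-PM implies \eqref{eq:cse}, because $(v+w)^i=v^i$ when $i$ is a $k$-nullifying null player in $w$. Now apply Theorem~\ref{thm:2}.
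\end{proof}

\subsection{The fairness axiom}
Fairness controls the difference between two payoffs. We therefore modify a game so as to preserve that difference while creating a new $k$-nullifying null player.

\begin{theorem}\label{thm:4}
The $k$-SED value is the only value on $G(N)$ satisfying Eff, $k$-NNPP and F.
\end{theorem}
\begin{proof}
Lin and Sym imply F, so $\SED$ satisfies the three axioms. Suppose that a different value $\Phi$ does too, and put $\delta=\Phi-\SED$. Among the games with $\delta(v)\neq0$, choose one whose set $Z$ of $k$-nullifying null players is largest. By $k$-NNPP, $\delta(v)$ vanishes on $Z$. By Eff, we reach a contradiction if we show that $\delta_i(v)=\delta_j(v)$ for all distinct $i,j\notin Z$.

Define a game $w$, first on the coalitions without $j$ and then on the others, by
\begin{align*}
&w(S)=0,\quad w(S\cup i)=v(S\cup i)-v(S\cup j) &&(S\subseteq N\setminus\{i,j\}),\\
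&w(T\cup j)=b_t\,w(T) &&(T\subseteq N\setminus j).
\end{align*}
By construction, $j$ is a $k$-nullifying null player in $w$. So is each $l\in Z$. To see this, let $T\subseteq N\setminus\{j,l\}$. Then $w(T\cup l)=b_tw(T)$: if $i\notin T$ both sides are zero, and if $T=S\cup i$ with $i\notin S$, adding $l$ multiplies both $v(S\cup i)$ and $v(S\cup j)$ by $b_t$. It follows that also
\[
w(T\cup j\cup l)=b_{t+1}w(T\cup l)=b_{t+1}b_tw(T)=b_{t+1}w(T\cup j).
\]
Thus $w$ has more $k$-nullifying null players than $v$, and $\delta(w)=0$.

Finally, $i$ and $j$ are symmetric in $v-w$, which has worth $v(S\cup j)$ at both $S\cup i$ and $S\cup j$. So F gives $\delta_i(v)-\delta_j(v)=\delta_i(w)-\delta_j(w)=0$.
\end{proof}

\begin{remark}
The hypothesis of DM says that $i,j$ are symmetric in $v-w$, so DM and F are the same condition on $G(N)$, as Casajus \cite{casajus} observed. Theorem~\ref{thm:4} therefore also holds with DM in place of F. This is Theorem~5 of \cite{cbks}.
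\end{remark}

\section{Comparison with existing proofs}\label{sec:5}
The basis proof of Theorem~\ref{thm:1} \cite{cbks,shapley} introduces $2^n-1$ games, needs the fact that they span $G(N)$, identifies the symmetric and the $k$-nullifying null players in each, and extends by linearity. Deducing the theorem from Shapley's theorem through $v_{\ge k}$ only moves this work into the citation. Lemma~\ref{lem:veto} uses the single splitting $v=v^i+(v-v^i)$. There is no spanning statement to prove, and hence no dimension count or M\"obius inversion. Dividends appear above only because statement (2) mentions them. Unlike the basis proof, the lemma also covers Theorems~\ref{thm:2} and~\ref{thm:3}.

Young \cite{young} dispenses with linearity but keeps the basis, and inducts on the number of terms in the expansion of a game. He settles the players common to all terms by symmetry and efficiency. These are precisely the veto players, and they play the same part in the proof of Theorem~2 of \cite{cbks}, which is adapted from \cite{brink2007}. We keep this last step and make the number of veto players the quantity on which to induct. That equal treatment of veto players, also called necessary players, can replace symmetry in many characterizations was shown by B\'eal and Navarro \cite{bealnavarro}.

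The two closest proofs that we know both avoid unanimity games. Pint\'er \cite{pinter} proves Young's theorem by adding one player at a time to a set of mutually symmetric players, while preserving her marginal contributions. He needs a lemma describing the games in which a given set of players is symmetric. His new game is defined by sums of marginal contributions, which must be shown not to depend on an ordering. With veto players, \eqref{eq:vi} replaces all of this. Skibski, Michalak and Wooldridge \cite{skibski}, working with partition function games, reduce by additivity to the analogues of the games $e_S$ and induct downwards on $s$. Their recursion corresponds to the special case $(e_S)^i=-b_se_{S\cup i}$, $i\notin S$, of \eqref{eq:vi}. Applying the operation to a whole game removes both the decomposition and the need for additivity.

The operation itself is familiar. For $k=1$, the game $v-v^i$ is the subgame $S\mapsto v(S\setminus i)$. Such games underlie Neyman's uniqueness theorem \cite{neyman} and the nullification axioms of B\'eal, Ferri\`eres, R\'emila and Solal \cite{bfrs}.

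For Theorem~\ref{thm:4}, the argument in \cite{cbks} expands the game in a basis, associates a graph with the expansion, analyses its components, and refers to \cite{brink2001} for the induction. Our auxiliary game compares any two players outside $Z$ directly, so no graph is needed.

\section{Conclusion}\label{sec:6}
For each fixed $k$, the main theorem of \cite{cbks} and its three companions follow, with the corrections noted, from two short extremal arguments. Neither uniqueness argument uses the particular values of the numbers $b_s$, so both remain valid for any real sequence $(b_s)$. Both do use auxiliary games, and we make no claim about subclasses of $G(N)$ that fail to contain them. We have not treated the characterization in \cite{cbks} in which $k$ is left unspecified, or the implementation mechanism.

\end{document}
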